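# Polylogarithmic Regret in Time-Varying Markov Decision Processes by Observing Other Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—A learning agent in a finite Markov Decision Process (MDP) can profit from watching agents that follow a hidden stationary policy. El Chamie, Açıkmeşe and Mesbahi obtained regret $O(\sqrt N)$ over $N$ epochs when the model is fixed and the state probability distribution (pd) of the observed agents is seen exactly. We let an adversary choose the costs and transitions of every epoch, and we replace the pd by the anonymous state counts of any number of agents. With $n$ states, $p$ actions and mixing time $\tau$, a convex-programming algorithm has regret $O(\tau np\log^2N)$ if the costs do not depend on the action, or if the observed agents' mean cost is visible. One observed agent suffices. With the exact pd and known costs, the regret is $O(\tau n\sqrt{p\log p})$ for every horizon. Both rates are minimax optimal up to logarithmic factors, the first for one observed agent. Without observations, regret of order $\sqrt N$ is unavoidable.

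## I. INTRODUCTION

An online learner makes a sequence of decisions and is judged by its regret, the excess of its total cost over that of a benchmark. In an MDP each decision also moves the state, so the total cost is not convex in the policy.

El Chamie, Açıkmeşe and Mesbahi [1] took an observed agent as the benchmark. Their learner knows a fixed model, sees that agent's exact state pd, and applies online gradient descent [2] to a convex loss. If the 2-norm ergodicity coefficients are at most a known $\tau_2<1$, its average cost is no larger than the observed agent's, and the regret is $O(\sqrt N)$. Finite swarms are treated there as an approximation of the exact pd.

A fixed and known model can also be solved offline, so observations matter most when the model changes. Even-Dar, Kakade and Mansour [3] obtained $\sqrt N$ regret for changing costs. When the transitions change too, and both are disclosed after each epoch, Abbasi-Yadkori et al. [4] obtained $\tilde O(\tau^2\sqrt{npN})$ regret against every stationary policy. They enumerate an exponentially large cover of the policies, and they relate efficient algorithms to learning parities with noise. Undisclosed transitions lead to corruption terms [5] or to exponential dependence on the episode length [6].

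Imitation learning studies observed experts in a fixed environment, with or without their actions [7]–[9]. For stochastic experts, the guarantees decay as the inverse square root of the amount of data. Faster rates are known for deterministic experts [10] and for regularized objectives [11].

This paper adds the observations of [1] to the changing model of [4]. As in [1], the benchmark is the observed policy, which may be randomized and suboptimal. We show that the states of a single agent reduce the regret from $\sqrt N$ to polylogarithmic, and we prove matching lower bounds. To our knowledge, no bound below $\sqrt N$ was known for this problem.

Several ingredients are borrowed:

- the performance difference identity [12] and cost-biased estimation [13];
- log-determinant bounds for curved losses [14];
- regression against value functions [15], with uncertainty weights and total-variance arguments [16];
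- interleaving for delayed feedback [17], and the use of forecasts [18].

The main new step is a weighting of the residuals that gives linear dependence on $\tau$ without estimating any variance. This matters because anonymous counts do not reveal individual transitions.

Sections II and III describe the model and the observations. Section IV states the results, Section V proves the upper bounds, and Section VI proves the lower bounds. Section VII lists what remains open.

## II. PROBLEM FORMULATION

### A. MDP with Changing Costs and Transitions

We use the following notation.

- There are $n\ge2$ states and $p\ge2$ actions, and the horizon is $N\ge2$. The learner's state and action are $X_t$ and $A_t$.
- A decision matrix is a row-stochastic $Q\in\mathbb R^{n\times p}$. The admissible ones form a nonempty closed convex set $\mathbb Q$.
- Epoch $t$ has costs $C_t\in[0,1]^{n\times p}$ and transitions $G_{t,a}(j,s)=\mathrm{Prob}[X_{t+1}=j\mid X_t=s,A_t=a]$. These sequences are arbitrary and are fixed before play. Their $t$-th terms are disclosed after the learner acts at epoch $t$.
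- The cost vector and the column-stochastic transition matrix are linear in $Q$:
$$c_t(Q)(s)=\sum_aQ(s,a)C_t(s,a),\qquad M_t(Q)(j,s)=\sum_aQ(s,a)G_{t,a}(j,s).$$
- The span of a vector is $\mathrm{sp}(v)=\max v-\min v$.
- In inner products and norms, $n\times p$ matrices are read as vectors, and $\|v\|_W^2=v^TWv$.

The 1-norm ergodicity coefficient is $\tau_1(M)=\max\{\|Mz\|_1:\|z\|_1=1,\ \mathbf 1^Tz=0\}$. It is at most one, is submultiplicative, and satisfies $\mathrm{sp}(M^Tv)\le\tau_1(M)\,\mathrm{sp}(v)$.

**Assumption 1.** There is an integer $\tau\ge1$ such that, for all $t$ and all $Q_t,\dots,Q_{t+\tau-1}\in\mathbb Q$,
$$\tau_1\big(M_{t+\tau-1}(Q_{t+\tau-1})\cdots M_t(Q_t)\big)\le\tfrac12 .$$

**Remark:** The assumption of [1] implies this one with $\tau=\lceil\ln(2\sqrt n)/(1-\tau_2)\rceil$. Indeed, the bound $\tau_2$ passes to randomized policies by convexity, and a product of $k$ such matrices has $\tau_1\le\sqrt n\,\tau_2^k$. The converse fails. The chain $1,2\mapsto3$ and $3,4\mapsto4$ has $\tau=2$, yet it expands the 2-norm of $(1,1,-1,-1)$. The one-step contraction assumed in [4] also implies Assumption 1.

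### B. Observing the Other Agents

The observed agents use a hidden $\tilde Q\in\mathbb Q$, so their pd obeys $\tilde x_{t+1}=M_t(\tilde Q)\tilde x_t$. At epoch $t$ the learner sees a probability vector $y_t$. We require only that $(y_t)$ be adapted to a filtration $(\mathcal F_t)$ with
$$\mathbb E\,y_1=\tilde x_1,\qquad \mathbb E[y_{t+1}\mid\mathcal F_t]=M_t(\tilde Q)\,y_t. \tag{1}$$
In particular, $\mathbb E\,y_t=\tilde x_t$.

Our algorithms choose $Q_t$ from the observations and the disclosed model. The learner's actions and transitions use independent randomness. Conditionally on the observations, its pd therefore obeys $x_{t+1}=M_t(Q_t)x_t$. The initial pd $x_1$ is arbitrary and may be random.

**Problem Formulation.** Design an online policy $\hat\pi$ with small regret
$$R_N=\mathbb E\sum_{t=1}^NC_t(X_t,A_t)-\sum_{t=1}^N\tilde x_t^Tc_t(\tilde Q).$$

Let $v^{\hat\pi}$ and $v^{\tilde\pi}$ be the upper limits of the two average expected costs. If $\limsup R_N/N\le0$, then $v^{\hat\pi}\le v^{\tilde\pi}$, which is the conclusion of [1, Theorem 1].

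## III. OBSERVATIONS IN MULTI-AGENT SYSTEMS

Suppose $K$ agents follow $\tilde Q$, and let $y_t(s)$ be the fraction of them in state $s$. Let $\mathcal F_t$ contain their states up to epoch $t$ and their earlier actions. Then (1) holds by linearity, for every $K\ge1$. The agents need no labels. Their simultaneous moves may even be correlated, as long as each move has the correct law given $\mathcal F_t$. The exact observation $y_t=\tilde x_t$ of [1] also satisfies (1). We denote it by $K=\infty$, and we write $K=0$ when nothing is observed.

In some applications the swarm's mean cost, such as its energy use, is visible as well. A *cost reading* is an observed, $\mathcal F_{t+1}$-measurable number $\hat c_t\in[0,1]$ with $\mathbb E[\hat c_t\mid\mathcal F_t]=y_t^Tc_t(\tilde Q)$. Only Theorem 1(b) uses such readings.

## IV. MAIN RESULTS

The first algorithm has parameters $\beta\ge0$ and $\gamma\ge1$. Set
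$$H=\tau\lceil\log_2N\rceil,\qquad\lambda=\frac1{3H},\qquad\bar L=\frac1{3\sqrt\gamma},$$
and let $h(Q)=\sum_{s,a}Q(s,a)\ln Q(s,a)\in[-n\ln p,0]$. Divide time into blocks $I_k=\{(k-1)H+1,\dots,\min(kH,N)\}$. The learner uses one matrix $P_k$ throughout $I_k$.

Each block receives a loss, built in three steps from a positive definite matrix $W_k$ of order $np$.

*Residuals.* Let $N_k=\min((k+1)H,N)$. Compute the learner's cost-to-go up to $N_k$:
$$U^k_{N_k+1}=0,\qquad U^k_t=c_t(Q_t)+M_t(Q_t)^TU^k_{t+1}.$$
For $t\in I_k$ define the affine function
$$b_t(Q)=\big(M_t(Q)y_t-y_{t+1}\big)^TU^k_{t+1}. \tag{2}$$
Its gradient $\phi_t$ has entries $y_t(s)\,(G_{t,a}^TU^k_{t+1})(s)$.

*Weights.* Go through $t\in I_k$ in order, reading $L_{t-1}$ as $0$ at the first epoch. If $L_{t-1}=\bar L$, put $\rho_t=0$. Otherwise let $\rho_t$ be the largest number in $[0,1]$ with $L_{t-1}+\rho_t\|\phi_t\|_{W_k^{-1}}\le\bar L$. Then put
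$$\bar b_t=\rho_tb_t,\quad\bar\phi_t=\rho_t\phi_t,\quad l_t=\|\bar\phi_t\|_{W_k^{-1}},\quad L_t=L_{t-1}+l_t,\quad\alpha_t=L_t/l_t,$$
with $\alpha_t=0$ when $l_t=0$.

*Loss.* Define
$$w^k(Q)=\sum_{t\in I_k}\Big[y_t^Tc_t(Q)+\bar b_t(Q)+\frac\lambda2\alpha_t\bar b_t(Q)^2\Big],\qquad B_k=\sum_{t\in I_k}\alpha_t\bar\phi_t\bar\phi_t^T. \tag{3}$$

The two affine terms measure the immediate and the future cost of a decision. The square supplies curvature in the directions in which the future cost varies. Its conditional expectation is smallest at $\tilde Q$, so adding it does not weaken the comparison with $\tilde Q$.

**Algorithm 1** Online Learning from State Counts

1. Set $W_1=W_2=I$ and $F_1=F_2=\beta h+\frac\lambda2\|\cdot\|_2^2$.
2. During block $k$, use $Q_t=P_k:=\arg\min_{\mathbb Q}F_k$.
3. After epoch $N_k$, set $F_{k+2}=F_k+w^k$ and $W_{k+2}=W_k+B_k$.

Each block requires matrix arithmetic and one convex program in $np$ variables. The objective is quadratic when $\beta=0$.

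**Theorem 1.** Under Assumption 1 and (1), Algorithm 1 has the following guarantees.

(a) Suppose every row of every $C_t$ has span at most $\kappa$. With $\gamma=1$ and $\beta=\frac\kappa4\sqrt{HN/(n\ln p)}$,
$$R_N\le800\,Hnp\ln N+\kappa\sqrt{HnN\ln p}.$$
In particular, $R_N=O(\tau np\log^2N)$ when the costs do not depend on the action.

(b) Suppose cost readings are available. Add $y_t^Tc_t(Q)-\hat c_t$ to (2), let $\phi_t$ be the new gradient, and delete the term $y_t^Tc_t(Q)$ from (3). With $\gamma=1$ and $\beta=0$, for arbitrary costs,
$$R_N\le800\,Hnp\ln N.$$

(c) Suppose $K=1$, all decision matrices are admissible, and $C_t(s,a)=C(s,a)+f_t(s)$ for a fixed matrix $C$. With $\gamma=H+1$ and $\beta=0$,
$$R_N\le800\,(H+1)Hnp\ln N.$$

Part (c) includes the fixed state-action costs of [1]. Part (a) gives the conclusion of [1] with no error term due to the size of the swarm.

**Corollary 1.** Under Assumption 1 and (1), a policy that knows neither $\tau$ nor $N$ achieves $v^{\hat\pi}\le v^{\tilde\pi}$.

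**Proof.** Restart the algorithm of part (a) on intervals of length $2^j$, $j\ge1$, with $\kappa=1$ and with $j$ in place of $\tau$. For $j\ge\tau$, the regret on the interval is $O(j^3+j2^{j/2})$, with constants depending on $n$ and $p$. The same bound holds on every initial part of the interval, because setting later costs to zero does not change earlier decisions. Summing gives $\limsup R_N/N\le0$. ∎

With the exact pd, a simpler method does better. Suppose a forecast $\bar C_t$ of $C_t$ is available before epoch $t$, and define $\bar c_t(Q)$ from it. The choice $\bar C_t=0$ is always allowed.

**Algorithm 2** Online Learning from the Exact pd

1. Form $\mathbb Q_t=\{Q\in\mathbb Q:M_j(Q)\tilde x_j=\tilde x_{j+1}\text{ for all }j<t\}$.
2. Use the minimizer $Q_t$ over $\mathbb Q_t$ of $\ \beta h(Q)+\sum_{j<t}\tilde x_j^Tc_j(Q)+\tilde x_t^T\bar c_t(Q)$.

**Theorem 2.** Suppose Assumption 1 holds, $K=\infty$, and every row of every $C_t-\bar C_t$ has span at most $\kappa$. With $\beta=(\kappa\sqrt N+2\tau\sqrt{np})/\sqrt{8n\ln p}$, Algorithm 2 satisfies
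$$R_N\le2\tau+\tau n\sqrt{2p\ln p}+\kappa\sqrt{\tfrac12nN\ln p}.$$

Known costs, as in [1], give $\kappa=0$. The regret is then bounded uniformly in $N$, although the transitions change adversarially.

**Theorem 3.** Let all decision matrices be admissible, and let $K\in\{0,1,\dots,\infty\}$ independent agents be observed. Fix any learner, possibly randomized and history dependent.

(a) Let $n\ge3$, $\tau\ge2$ and $N\ge\tau np$. Some instance satisfying Assumption 1, with fixed, known, action-independent costs, has
$$R_N\ge\frac1{3072\ln p}\min\Big\{\tau n\max\Big(\sqrt p,\frac p{\sqrt K}\Big),\ \sqrt{\tau nN}\Big\}.$$

(b) Let $\kappa\in[0,1]$, and suppose costs are disclosed only after epochs divisible by an integer $J\le N/n$. Some instance satisfying Assumption 1, with cost rows of span at most $\kappa$ and no cost readings, has $R_N\ge\frac\kappa4\sqrt{JnN}$.

For action-independent costs and $N\ge\tau np^2$, the minimax regret is therefore as follows, up to factors logarithmic in $p$ and $N$.

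| Observation | Minimax regret |
|---|---|
| None | at least $\sqrt{\tau nN}$ |
| One agent | $\tau np$ |
| Exact pd | $\tau n\sqrt p$ |

Theorem 3(b) shows that the $\sqrt N$ terms cannot be removed. With $J=1$, it matches the last term of Theorem 2 up to a factor of order $\sqrt{\ln p}$. Algorithm 1 reads costs only at the ends of blocks, so it also works for $J=\tau$. In that case the last term of Theorem 1(a) is optimal up to logarithms.

## V. PROOF OF MAIN RESULTS

Write $D(P,Q)=\frac12\max_s\|P(s,\cdot)-Q(s,\cdot)\|_1$ for decision matrices $P,Q$. We use two standard facts. First, if $y$ is a pd and the rows of $E$ have span at most $\kappa$, then
$$|\langle\mathrm{diag}(y)E,\,P-Q\rangle|\le\kappa D(P,Q). \tag{4}$$
Second, negative entropy is 1-strongly convex in the 1-norm on the simplex. Let $F$ be $\beta h$ plus a quadratic with Hessian $W\succeq0$, and let $P$ minimize $F$ over a convex set of decision matrices. Then every $Q$ in that set satisfies
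$$F(Q)\ge F(P)+2\beta D(P,Q)^2+\tfrac12\|Q-P\|_W^2. \tag{5}$$

The first lemma expresses the regret through the observations.

**Lemma 1.** Let $V_{N+1}=0$ and $V_t=c_t(Q_t)+M_t(Q_t)^TV_{t+1}$. For both algorithms, $\mathrm{sp}(V_t)\le2\tau$ and
$$R_N\le2\tau+\mathbb E\sum_{t=1}^N\Big[y_t^Tc_t(Q_t-\tilde Q)+\big(M_t(Q_t)y_t-y_{t+1}\big)^TV_{t+1}\Big]. \tag{6}$$
For Algorithm 1,
$$R_N\le4\tau+\mathbb E\sum_{t=1}^N\big[y_t^Tc_t(Q_t-\tilde Q)+b_t(Q_t)\big]. \tag{7}$$

**Proof.** Abbreviate $M_t=M_t(Q_t)$. Unrolling the recursion gives $\mathrm{sp}(V_t)\le\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor}=2\tau$. On every sample path, $\sum_tx_t^Tc_t(Q_t)=x_1^TV_1$ and
$$(M_ty_t-y_{t+1})^TV_{t+1}=y_t^TV_t-y_t^Tc_t(Q_t)-y_{t+1}^TV_{t+1}. \tag{8}$$
Sum (8) over $t$, and use $(x_1-y_1)^TV_1\le2\tau$ and $\mathbb E\,y_t=\tilde x_t$. This gives (6).

For $t\in I_k$ we have $V_{t+1}-U^k_{t+1}=(M_{N_k}\cdots M_{t+1})^TV_{N_k+1}$. This vanishes if $N_k=N$. Otherwise the product has at least $H$ factors, so the span is at most $2\tau\,2^{-H/\tau}\le2\tau/N$. Replacing $V_{t+1}$ by $U^k_{t+1}$ in (6) gives (7). ∎

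### A. Proof of Theorem 1

We may assume $H\le N$, since $R_N\le N$. We treat (a) and (c) first, and give the changes for (b) at the end. For $t\in I_k$ put
$$r_t=\bar b_t(P_k),\qquad u_t=\langle\bar\phi_t,P_k-\tilde Q\rangle,\qquad Z_t=\sum_{j\in I_k,\ j\le t}r_j,$$
reading $Z_{t-1}$ as $0$ at the first epoch of the block. With sums over $t\in I_k$, put
$$\Lambda_k=\sum l_t,\quad\Gamma_k=\sum\alpha_tu_t^2,\quad g_k=\sum(1+\lambda\alpha_tr_t)\bar\phi_t,\quad\varepsilon_k=\frac{\|g_k\|^2_{W_k^{-1}}}{2\lambda}.$$
Thus $g_k$ is the gradient at $P_k$ of the last two terms of $w^k$. Since the $L_t$ are the partial sums of the $l_t$,
$$\Lambda_k\le\bar L\le\tfrac13,\qquad\tfrac12\Lambda_k^2\le\sum_{t\in I_k}L_tl_t\le\Lambda_k^2. \tag{9}$$

**Lemma 2.** On every sample path, $\sum_k\Lambda_k^2\le17\,np\ln N$.

**Proof.** We have $\mathrm{tr}(W_k^{-1}B_k)=\sum L_tl_t$. Hence $\det W_{k+2}/\det W_k\ge1+\Lambda_k^2/2$. As $\ln(1+x)\ge\frac{18}{19}x$ on $[0,\frac1{18}]$,
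$$\Lambda_k^2\le\tfrac{19}9\ln\big(\det W_{k+2}/\det W_k\big). \tag{10}$$

Each entry $\phi_t(s,a)$ lies in $[0,2Hy_t(s)]$, so $\|\bar\phi_t\|_2\le2H\sqrt p$. Also $\|\bar\phi_t\|_2\le l_t\sqrt{\mathrm{tr}\,W_k}$. Multiplying these bounds gives $\mathrm{tr}\,B_k\le\frac23|I_k|H\sqrt{p\,\mathrm{tr}\,W_k}$, and so
$$\sqrt{\mathrm{tr}\,W_{k+2}}\le\sqrt{\mathrm{tr}\,W_k}+\tfrac13|I_k|H\sqrt p.$$
Consequently $\mathrm{tr}\,W_k/(np)\le(1+NH/3)^2\le N^4$ for all $k$. The AM–GM inequality gives $\ln\det W_k\le4np\ln N$. Now telescope (10) over odd and even $k$ separately. ∎

This proof also bounds $W_k$ deterministically. Since $\|\alpha_t\bar\phi_t\|_{W_k^{-1}}\le\bar L$, all variables whose expectations appear below are bounded.

**Lemma 3.** For $t\in I_k$, the quantities $P_k,W_k,\bar\phi_t,L_t,\alpha_t,u_t,Z_{t-1}$ are $\mathcal F_t$-measurable, and $\mathbb E[r_t\mid\mathcal F_t]=u_t$. Moreover, $|Z_t|\le2H$ and
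$$\sum_{t\in I_k}b_t(P_k)\le\sum_{t\in I_k}r_t+36\gamma H\Lambda_k^2. \tag{11}$$

**Proof.** The model is deterministic, and $w^k$ uses observations only up to epoch $kH+1$. By induction, $P_{k+2}$ and $W_{k+2}$ are $\mathcal F_{kH+1}$-measurable. Hence $P_k$, $P_{k+1}$, $W_k$ and all the $U^k_t$ are measurable at the first epoch of $I_k$. The measurability claims follow. By (1), $\bar b_t(\tilde Q)=r_t-u_t$ has conditional mean zero.

Identity (8) also holds with $U^k$ in place of $V$. If $t_0$ is the first epoch of $I_k$, it gives
$$\sum_{j=t_0}^tb_j(P_k)=y_{t_0}^TU^k_{t_0}-\Big(\sum_{j=t_0}^ty_j^Tc_j(P_k)+y_{t+1}^TU^k_{t+1}\Big).$$
This is a difference of two numbers in $[0,2H]$. The $\rho_j$ are nonincreasing and lie in $[0,1]$, so $Z_t$ is a convex combination of such partial sums and zero. Thus $|Z_t|\le2H$.

If $\Lambda_k<\bar L$, every $\rho_t$ equals one and the two sums in (11) agree. Otherwise they differ by at most $4H=36\gamma H\Lambda_k^2$. ∎

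The next lemma explains the choice of weights. They make the noise of a whole block depend on its partial sums $Z_t$, which are bounded.

**Lemma 4.** $\ \mathbb E\,\varepsilon_k\le\frac{17}2H\,\mathbb E\,\Lambda_k^2+\frac\lambda{3\gamma}\,\mathbb E\,\Gamma_k$.

**Proof.** All sums are over $I_k$, and all norms are $\|\cdot\|_{W_k^{-1}}$. Write $g_k=g'+\lambda g''+\lambda g'''$, where
$$g'=\sum\bar\phi_t,\qquad g''=\sum\alpha_tu_t\bar\phi_t,\qquad g'''=\sum\alpha_t(r_t-u_t)\bar\phi_t.$$
The triangle inequality gives $\|g'\|\le\Lambda_k$. Note that $u_t=0$ when $l_t=0$. Cauchy–Schwarz and (9) then give
$$\|g''\|\le\sum L_t|u_t|=\sum\sqrt{L_tl_t}\,\sqrt{\alpha_t}\,|u_t|\le\Lambda_k\sqrt{\Gamma_k}. \tag{12}$$

By Lemma 3, the terms of $g'''$ are martingale differences. Therefore
$$\mathbb E\|g'''\|^2\le\mathbb E\sum L_t^2(r_t-u_t)^2\le\mathbb E\sum L_t^2r_t^2.$$
Since $r_t^2=Z_t^2-Z_{t-1}^2-2Z_{t-1}r_t$ and $L_t\ge L_{t-1}$,
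$$L_t^2r_t^2\le L_t^2Z_t^2-L_{t-1}^2Z_{t-1}^2-2L_t^2Z_{t-1}r_t.$$
The first two terms telescope. In the expectation of the third, $r_t$ may be replaced by $u_t$. Using $|Z_t|\le2H$, $L_t\le\Lambda_k$ and (12), we obtain
$$\mathbb E\|g'''\|^2\le\mathbb E\big[\Lambda_k^2\big(4H^2+4H\sqrt{\Gamma_k}\big)\big]\le\mathbb E\big[\Lambda_k^2(8H^2+\Gamma_k)\big].$$
The three estimates combine to
$$\mathbb E\,\varepsilon_k\le\frac3{2\lambda}\,\mathbb E\big[\Lambda_k^2\big(1+8\lambda^2H^2+2\lambda^2\Gamma_k\big)\big].$$
Finally use $\lambda=1/(3H)$ and $\Lambda_k^2\le1/(9\gamma)$. ∎

**Lemma 5.** Let $\Delta=\kappa\sqrt{HnN\ln p}$ in case (a), and $\Delta=0$ otherwise. On every sample path,
$$\sum_k\big[w^k(P_k)-w^k(\tilde Q)\big]\le3Hn+\Delta+\gamma\sum_k\varepsilon_k.$$

**Proof.** Put $S_k=F_{k+2}(P_k)-F_{k+2}(P_{k+2})\ge0$. Then $w^k(P_k)=S_k+\min F_{k+2}-\min F_k$. Telescope over each parity, and bound the last minimum by the value at $\tilde Q$. The range of $F_1$ is at most $\beta n\ln p+\lambda n/2$, so
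$$\sum_k\big[w^k(P_k)-w^k(\tilde Q)\big]\le2\beta n\ln p+\lambda n+\sum_kS_k. \tag{13}$$
Apply (5) to $F_k$, whose quadratic part has Hessian $\lambda W_k$. Combine this with the convexity of $w^k$ and with $\langle g_k,v\rangle-\frac\lambda2\|v\|_{W_k}^2\le\varepsilon_k$. The result is
$$0\le S_k\le\varepsilon_k+\sum_{t\in I_k}y_t^Tc_t(P_k-P_{k+2})-2\beta D(P_k,P_{k+2})^2. \tag{14}$$

*Case (a).* If $\kappa=0$, then $S_k\le\varepsilon_k$ by (4). Otherwise (4) gives $S_k\le\varepsilon_k+\kappa^2|I_k|^2/(8\beta)$. Since $\sum|I_k|^2\le HN$ and $2\beta n\ln p+\kappa^2HN/(8\beta)=\Delta$, the claim follows from (13).

*Case (c).* Each $y_t$ is a coordinate vector, so each summand of (3) depends on one row of $Q$. Thus $W_k$ is block diagonal, and the minimization separates over rows. We can write $\varepsilon_k=\sum_s\varepsilon_{k,s}$ with $\varepsilon_{k,s}\ge0$, and (14) holds row by row.

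Let $\nu_{k,s}\le H$ count the observed visits to $s$ during $I_k$, and put
$$d_{k,s}=\sum_aC(s,a)\big(P_k(s,a)-P_{k+2}(s,a)\big).$$
Row $s$ of (14) gives $\varepsilon_{k,s}+\nu_{k,s}d_{k,s}\ge0$. If $\nu_{k,s}\ge1$, this implies $d_{k,s}+\varepsilon_{k,s}\ge0$. If $\nu_{k,s}=0$, the row is unchanged and the same inequality holds. Hence
$$S_k\le\varepsilon_k+\sum_s\nu_{k,s}d_{k,s}\le\varepsilon_k+H\sum_s(d_{k,s}+\varepsilon_{k,s}).$$
For each state and parity, the $d_{k,s}$ telescope to at most one. Thus $\sum S_k\le2Hn+(H+1)\sum\varepsilon_k$, and (13) gives the claim. ∎

**Proposition 1.** $\ R_N\le4\tau+3Hn+\Delta+\frac{89}2\gamma H\,\mathbb E\sum_k\Lambda_k^2$.

**Proof.** Since $\bar b_t(\tilde Q)=r_t-u_t$,
$$w^k(P_k)-w^k(\tilde Q)=\sum_{t\in I_k}\Big[y_t^Tc_t(P_k-\tilde Q)+u_t+\frac\lambda2\alpha_tu_t(2r_t-u_t)\Big].$$
By Lemma 3, this has the same expectation as $\sum_{t\in I_k}[y_t^Tc_t(P_k-\tilde Q)+r_t]+\frac\lambda2\Gamma_k$. Then (7) and (11) give
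$$R_N\le4\tau+\mathbb E\sum_k\Big[w^k(P_k)-w^k(\tilde Q)-\frac\lambda2\Gamma_k+36\gamma H\Lambda_k^2\Big].$$
Apply Lemma 5 and then Lemma 4. The coefficient of $\mathbb E\,\Gamma_k$ becomes $\lambda/3-\lambda/2<0$, so that term can be dropped. ∎

Parts (a) and (c) follow from Proposition 1 and Lemma 2, because $\frac{89}2\cdot17<757$ and $4\tau+3Hn\le7Hnp\ln N$.

For part (b), the identity $\mathbb E\,\hat c_t=\mathbb E\,y_t^Tc_t(\tilde Q)$ turns (7) into $R_N\le4\tau+\mathbb E\sum_tb_t(Q_t)$, with the modified residuals. Their gradient entries still lie in $[0,2Hy_t(s)]$, and $b_t(\tilde Q)$ still has conditional mean zero. In the partial sums of Lemma 3, $\hat c_j\in[0,1]$ replaces $y_j^Tc_j(P_k)$. Lemmas 2–4 are therefore unchanged. The cost term is absent from (14), so $S_k\le\varepsilon_k$. Lemma 5 and Proposition 1 then hold with $\gamma=1$ and $\Delta=0$. ∎

### B. Proof of Theorem 2

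Write $\ell_t(Q)=\tilde x_t^Tc_t(Q)$. Every $\mathbb Q_t$ contains $\tilde Q$. For $t\ge0$, let $m_t$ be the minimum of $\beta h+\sum_{j\le t}\ell_j$ over $\mathbb Q_{t+1}$, attained at $Q_t^+$. For $t\ge1$, put $D_t=D(Q_t,Q_t^+)$.

Since $Q_t^+\in\mathbb Q_t$, we may apply (5) to the program defining $Q_t$. Bounding the forecast error by (4) gives
$$m_t\ge m_{t-1}+\ell_t(Q_t)+2\beta D_t^2-\kappa D_t.$$
Also $m_0\ge-\beta n\ln p$ and $m_N\le\sum_t\ell_t(\tilde Q)$. Hence
$$\sum_t\ell_t(Q_t-\tilde Q)\le\beta n\ln p+\sum_t(\kappa D_t-2\beta D_t^2). \tag{15}$$

Let $\chi_t=1$ if $Q_t\notin\mathbb Q_{t+1}$, and $\chi_t=0$ otherwise. The set $\mathbb Q_{t+1}$ is the intersection of $\mathbb Q_t$ with an affine subspace. Its dimension therefore drops whenever $\chi_t=1$, so $\sum_t\chi_t\le np$.

The last term of (6) vanishes when $\chi_t=0$. It is always at most $2\tau D_t$, by (4) and $\tilde x_{t+1}=M_t(Q_t^+)\tilde x_t$. Combining (6) and (15), and maximizing over each $D_t$, yields
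$$R_N\le2\tau+\beta n\ln p+\sum_t\frac{(\kappa+2\tau\chi_t)^2}{8\beta}\le2\tau+\beta n\ln p+\frac{(\kappa\sqrt N+2\tau\sqrt{np})^2}{8\beta}.$$
The stated value of $\beta$ gives the theorem. ∎

## VI. WORST-CASE EXAMPLES

We prove Theorem 3 by drawing an instance at random before play. A lower bound on the averaged regret then holds for at least one instance.

### A. Changing Transitions

Let $m$ be the largest power of two with $2m\le p$, so that $m>p/4$. Let $h_1,\dots,h_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. Define $\delta\in(0,1]$ and $T$ by
$$\delta^2=\max\Big\{\min\Big(1,\frac Km\Big),\frac{\tau nm}N\Big\},\qquad T=\Big\lceil\frac m{32\delta^2\ln p}\Big\rceil\le\frac m{\delta^2}\le\frac N{\tau n}.$$

*States and rounds.* There are $n-2$ decision states and two further states, labelled $+1$ and $-1$. State $-1$ costs one, and all others cost zero. Each decision state is used for $T$ rounds of $\tau$ epochs.

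All agents begin a round at its decision state. They move to $\pm1$ and spend the remaining $\tau-1$ epochs there. The last transition sends every state to the next round's decision state. From the last transition of the final round on, every state is sent to $+1$. Unspecified transitions leave the state unchanged. Any $\tau$ consecutive epochs include a transition to a single state, so Assumption 1 holds.

*The hidden policy.* Label $2m$ of the actions by $(i,e)$, with $i\le m$ and $e=\pm1$. Independently for each decision state $s$, draw uniform signs $\sigma_1,\dots,\sigma_m$ and put $v=m^{-3/2}\sum_r\sigma_rh_r$. Orthogonality gives
$$\|v\|_1\le\sqrt m\,\|v\|_2=1,\qquad h_r^Tv=\sigma_r/\sqrt m.$$
Set $\tilde Q(s,(i,e))=\max(ev_i,0)+(1-\|v\|_1)/(2m)$, and give the other actions probability zero. The rows of $\tilde Q$ at $\pm1$ are arbitrary.

*The transitions.* In each round, draw a uniform index $r$ and then a sign $\xi$ with mean $\delta\sigma_r$. Action $(i,e)$ leads to the state $e\,\xi\,h_r(i)$. Unlabelled actions lead to a uniform sign.

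Given the instance, an observed agent's destination has mean $\xi\sigma_r/\sqrt m$. Its overall mean is $\delta/\sqrt m$. We show that the learner achieves at most half of this.

*The learner's information.* Fix a round. Reveal to the learner $r$, $\xi$ and all the agents' destinations for every earlier round. Rounds at other decision states carry no information about the current signs. Let $\hat\sigma_r$ be the posterior mean of $\sigma_r$.

Condition on the earlier indices, and multiply each observed destination by the $\xi$ of its round. For finite $K$, a round with index $r$ then supplies one sign of mean $\delta\sigma_r$ and $K$ signs of mean $\sigma_r/\sqrt m$, independent given $\sigma_r$. For $K=\infty$ we have $\delta=1$ and $\xi=\sigma_r$, and the pd adds nothing. In both cases the $\hat\sigma_r$ are independent and symmetric.

A sign with mean $a\sigma_r$ has mutual information at most $a^2$ with $\sigma_r$. Information is subadditive over conditionally independent observations. If $\delta<1$, a round therefore contributes at most $\delta^2+K/m\le2\delta^2$. If $\delta=1$, it contributes at most $\ln2\le2\delta^2$. By Pinsker's inequality, $\mathbb E\,\hat\sigma_r^2$ is at most twice the information about $\sigma_r$. Hence
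$$\mathbb E\sum_r\hat\sigma_r^2\le4\delta^2(T-1)\le\frac m{8\ln p}.$$

Given the past, action $(i,e)$ has mean destination $\frac\delta m\,e\sum_r\hat\sigma_rh_r(i)$. Conditionally on the indices and the magnitudes $|\hat\sigma_r|$, each of these $2m$ signed sums is sub-Gaussian with variance proxy $\sum_r\hat\sigma_r^2$. The maximal inequality bounds the learner's mean destination by
$$\frac\delta m\sqrt{2\ln(2m)\cdot\frac m{8\ln p}}\le\frac\delta{2\sqrt m}.$$

*The regret.* A round with destination $z$ costs $(\tau-1)(1-z)/2$. The averaged regret is thus at least
$$(n-2)T\,\frac{(\tau-1)\delta}{4\sqrt m}\ge\frac{\tau n}{768\ln p}\cdot\frac{\sqrt m}\delta.$$
Since $\sqrt m/\delta=\min\{\max(\sqrt m,m/\sqrt K),\sqrt{N/(\tau n)}\}$ and $m>p/4$, part (a) follows. ∎

### B. Changing Action Costs

This is the usual random-sign argument for expert advice. Let every transition send all states to one prescribed state, whatever the action. Hold each state for $T=\lfloor N/(Jn)\rfloor$ rounds of $J$ epochs, and set later costs to zero.

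In each round draw a uniform sign $\xi$. Throughout the round, action 1 costs $\kappa(1+\xi)/2$ and the other actions cost $\kappa(1-\xi)/2$. Let $\tilde Q$ choose at each state an action of least total cost.

The observations carry no information, so the learner pays $\kappa/2$ per epoch of these rounds on average. Khintchine's inequality $\mathbb E|\xi_1+\dots+\xi_T|\ge\sqrt{T/2}$ gives averaged regret at least $\frac{\kappa Jn}2\sqrt{T/2}\ge\frac\kappa4\sqrt{JnN}$. ∎

## VII. CONCLUSION

A learning agent can match the average cost of a swarm of any size from its state counts, even when costs and transitions change adversarially. For action-independent costs, the optimal regret is $\tau np$ with one observed agent and $\tau n\sqrt p$ with the exact pd, up to logarithmic factors.

Three gaps remain. We have not shown that the lower bound of Theorem 3(a) is attained for intermediate swarm sizes. We do not know whether the extra factor $H$ in Theorem 1(c) is necessary. Finally, when costs are disclosed immediately, the $\kappa$ term of Theorem 1(a) exceeds our lower bound by a factor $\sqrt\tau$, apart from logarithms.
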